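# Random Penalty Parameters in the Proximal AMA Dynamics: A Variance Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamical system of Bitterlich, Csetnek and Wanka for two-block convex problems with linear constraints when its penalty parameter $c$ is redrawn at random every $P$ time units and never settles. The behaviour is governed by an explicit number $\Lambda\approx P\operatorname{Var}(\log c)$. If the fluctuations of $\log c$ have size at most $\delta$ and $\Lambda\le 1-C_0\delta$, the trajectory converges weakly to a saddle point almost surely, also for nonsmooth objectives. If $\Lambda>1$, it is almost surely unbounded on a quadratic problem. For the Proximal AMA algorithm the threshold is $1/2$. No deterministic condition on the penalty can give these convergence results: on that quadratic problem, almost every realization of a nonconstant i.i.d. penalty causes divergence from a residual set of starting points.

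## 1 Introduction and preliminaries

In Tseng's alternating minimization algorithm (AMA) [14], the penalty parameter may oscillate freely within an explicit range. This freedom disappears from the theory once proximal terms are added. The convergence theorem for Proximal AMA [5] requires a decreasing penalty, and so does the one for its continuous counterpart, introduced by Bitterlich, Csetnek and Wanka [6].

For related methods, monotonicity has been relaxed to summability of the changes. See [10, 12] for ADMM and Douglas–Rachford splitting, [9] for variable metric methods, and [7] for primal-dual methods with random step sizes. These hypotheses still force the parameters to converge. We ask how much *permanent random fluctuation* of the penalty the system of [6] tolerates.

The optimization problem is
$$\min_{x\in\mathcal H,\,z\in\mathcal G} f(x)+g(z)+h(z)\quad\text{s.t.}\quad Ax+Bz=b. \tag{1}$$
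Here $\mathcal H,\mathcal G,\mathcal K$ are separable real Hilbert spaces, $A:\mathcal H\to\mathcal K$ and $B:\mathcal G\to\mathcal K$ are linear and continuous, and $b\in\mathcal K$. The functions $f,g$ are proper, convex and lower semicontinuous, $f$ is $\sigma$-strongly convex with $\sigma>0$, and $h$ is convex with $L$-Lipschitz gradient. We assume throughout that the Lagrangian has a saddle point, that is, a solution of
$$A^*y^*\in\partial f(x^*),\qquad B^*y^*-\nabla h(z^*)\in\partial g(z^*),\qquad Ax^*+Bz^*=b. \tag{2}$$

Fix a continuous self-adjoint operator $M$ on $\mathcal G$ which dominates a positive multiple of the identity. We consider
$$\begin{cases}
\dot x+x=\nabla f^*(A^*y),\\
\dot z+z=(\partial g+cB^*B+cM)^{-1}\big[cMz+B^*y-cB^*\big(A(\dot x+x)-b\big)-\nabla h(z)\big],\\
\dot y=c\,\big(b-A(x+\dot x)-B(z+\dot z)\big),
\end{cases}\tag{3}$$
with $c=c(t)>0$ and a deterministic starting point. In the notation of [6], this is the case $h_1=0$, $M_1=0$, $M_2(t)=c(t)M$. For $M=a^{-1}\mathrm{Id}-B^*B$ with $a>0$ and $a\|B\|^2<1$, the second line is a proximal step of length $\tau(t)=a/c(t)$. This is the choice made in [6, Example 7 and Remark 17].

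For $\lambda\in[1,4)$, we call a number $\bar c>0$ *$\lambda$-admissible* if
$$\bar c\,\|A\|^2\le\lambda\sigma\qquad\text{and}\qquad \lambda\bar c\,M\succcurlyeq L\,\mathrm{Id}. \tag{4}$$

Suppose that $c$ is drawn independently from a fixed law every $P$ time units. Put
$$\bar c=\Big(\frac{\mathbb E\,c}{\mathbb E\,c^{-1}}\Big)^{1/2},\qquad \Lambda=\frac P4\,\mathbb E\Big(\frac c{\bar c}-\frac{\bar c}c\Big)^2,$$
and let $|\log(c/\bar c)|\le\delta$. We prove almost sure convergence whenever (4) holds and $\Lambda\le1-C_0\delta$, where $C_0$ depends only on $\lambda$. For every compactly supported law with $\Lambda>1$, we exhibit almost sure divergence. The threshold is therefore exactly $1$ in the limit of small fluctuations.

Section 2 fixes the random model and gives an example. Section 3 contains the main estimate, which comes from comparing two trajectories that start at the same point and use independent penalties. Section 4 proves convergence for (3) and for its discretization. Section 5 shows that the thresholds cannot be raised.

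Several of our tools are known. The energy functional, a squared distance plus a Bregman distance, is of the type used in [1]. The passage from supermartingales to weak convergence follows [8]. Section 5 uses the weak-disorder expansion for random $2\times2$ matrices [13] and perturbed test functions [11]. The distinction between moment stability and almost sure stability is classical [2].

Parametric resonance in primal-dual dynamics, caused by modulated problem data, is studied in [3]. The closest convergence theorem for random parameters that we know is [7, Theorem 2.1]. There, summable variation is imposed on the realized step sizes. We impose it only on their conditional centres.

## 2 Solution concept, discretization, example

**Remark 1.** For $u=(z,y)\in\mathcal G\times\mathcal K$ put
$$T(u)=(\partial g(z)-B^*y,\;Bz-b),\qquad \Phi(u)=h(z)+\varphi(y),\qquad R_cu=(cMz,\;y/c),$$
where $\varphi=f^*\circ A^*$. The last two lines of (3) say that
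$$-R_c\dot u-\nabla\Phi(u)\in T(u+\dot u). \tag{5}$$
Equivalently,
$$\dot u=\Gamma_c(u):=(R_c+T)^{-1}\big(R_cu-\nabla\Phi(u)\big)-u .$$
The operators $T$ and $T+\nabla\Phi$ are maximally monotone [4], and $\Gamma_c$ is Lipschitz continuous, locally uniformly in $c$. The saddle points are the triples $(\nabla f^*(A^*y^*),z^*,y^*)$ for which $(z^*,y^*)$ is a zero of $T+\nabla\Phi$. We write
$$\|u\|_c^2=\langle R_cu,u\rangle,\qquad v_c(u)=\|\Gamma_c(u)\|_c ,$$
and call $v_c(u)$ the *speed* at $u$.

**Definition 2.** Let $P>0$, and let $c_0,c_1,\dots$ be random variables with values in a fixed compact subinterval of $(0,+\infty)$. The associated *random penalty* is $c(t)=c_n$ for $t\in[nP,(n+1)P)$. Write $\mathbb E_n$ for the conditional expectation given $c_0,\dots,c_{n-1}$. The *centre*, *deviation* and *intensity* are
$$\bar c_n=\Big(\frac{\mathbb E_nc_n}{\mathbb E_nc_n^{-1}}\Big)^{1/2},\qquad \theta_n=\log\frac{c_n}{\bar c_n},\qquad \Lambda_n=P\,\mathbb E_n\sinh^2\theta_n .$$

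The centre is chosen so that $\mathbb E_n\sinh\theta_n=0$. For i.i.d. penalties, $\bar c_n$ and $\Lambda_n$ are the numbers $\bar c$ and $\Lambda$ of the introduction. If in addition $|\theta_0|\le\delta$, then
$$P\operatorname{Var}(\log c_0)\le\Lambda\le(\cosh\delta)^2\,P\operatorname{Var}(\log c_0).$$
By Remark 1, each realization determines a unique locally absolutely continuous solution of (3) on $[0,+\infty)$. It is of class $C^1$ on each holding interval.

**Remark 3.** Explicit discretization with unit step gives
$$x^{k+1}=\nabla f^*(A^*y^k),\qquad u^{k+1}=u^k+\Gamma_{c(k)}(u^k). \tag{6}$$
This is Proximal AMA [5] with $M_1^k=0$ and $M_2^k=c(k)M$. For (6) we always take $P$ to be a positive integer.

**Example 4.** Let $\bar c>0$ and $0<\omega\le1/2$. The *scalar problem* is
$$\min_{x,z\in\mathbb R}\ \tfrac12x^2\quad\text{s.t.}\quad \bar c^{-1/2}\omega^2x+\omega z=0,$$
with $M=1-\omega^2$. Put $c=\bar ce^\theta$, $Z=\bar c^{1/2}z$ and $Y=\bar c^{-1/2}y$. Then (3) gives
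$$\dot Z=e^{-\theta}\omega Y-\omega^2Z-\omega^5Y,\qquad \dot Y=-e^\theta(\omega^4Y+\omega Z+\omega\dot Z).$$
For $\zeta=Z+iY$ this reads
$$\dot\zeta=\big(\omega S_\theta-\omega^2+O(\omega^3)\big)\zeta,\qquad S_\theta\zeta=-i(\zeta\cosh\theta+\bar\zeta\sinh\theta), \tag{7}$$
where the maps are real-linear and $S_\theta^2=-\mathrm{Id}$.

The *$L^2$ problem* combines all frequencies $\omega\in(0,\omega_0)$, for an arbitrary fixed $\omega_0\in(0,1/2]$. Its three spaces are $L^2(0,\omega_0)$, and $f=\frac12\|\cdot\|^2$, $g=h=0$, $b=0$. The operators $A,B,M$ multiply by $\bar c^{-1/2}\omega^2$, $\omega$ and $1-\omega^2$, respectively. Its trajectories solve (7) for almost every $\omega$, and $\|u\|_{\bar c}^2=\int|\zeta|^2\,d\omega$.

In both problems the origin is the only saddle point, and $\bar c$ is $1$-admissible.

## 3 Estimates on one holding interval

We first compare speeds for different penalties. A related estimate is [6, Lemma 9].

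**Lemma 5.** *The map $(c,u)\mapsto\Gamma_c(u)$ is continuous, and*
$$v_{c'}(u)^2\le e^{|\log(c'/c)|}\,v_c(u)^2 .$$

*Proof.* Let $p=\Gamma_c(u)$, $p'=\Gamma_{c'}(u)$ and $\theta=\log(c'/c)$. Monotonicity of $T$ gives
$$\langle R_cp-R_{c'}p',p-p'\rangle\le0.$$
Thus $\|p-p'\|_{c'}^2\le\langle(R_{c'}-R_c)p,p-p'\rangle$. Together with Remark 1, this proves continuity.

Write $v=v_c(u)$ and $v'=v_{c'}(u)$. Since $R_c+R_{c'}=2\cosh(\theta/2)R_c^{1/2}R_{c'}^{1/2}$, the same inequality gives
$$v^2+v'^2\le2\cosh(\theta/2)\,vv'.$$
This is $(v'-e^{\theta/2}v)(v'-e^{-\theta/2}v)\le0$, and the claim follows. ∎

For the rest of the section, fix a $\lambda$-admissible $\bar c$ and a zero $u^*$ of $T+\nabla\Phi$. Define
$$\mathcal E_{\bar c}(u)=\tfrac12\|u-u^*\|_{\bar c}^2+\Phi(u)-\Phi(u^*)-\langle\nabla\Phi(u^*),u-u^*\rangle .$$
The letter $C$ denotes positive constants that depend only on $\lambda$, and $0<\delta\le1$.

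**Normalization.** We use $\langle R_{\bar c}\,\cdot,\cdot\rangle$ as the inner product, take subgradients and adjoints with respect to it, and rename $\bar cB,\bar cb$ as $B,b$. We then move $u^*$ to the origin and subtract from $g,h,\varphi$ the supporting affine functions given by (2). The inclusion (5) keeps its form, and now:

- $b=0$, and $g,h,\varphi$ are nonnegative and vanish at $0$;
- $\mathcal E_{\bar c}(u)=\frac12\|u\|^2+\Phi(u)$;
- $R_c=e^{\theta J}$ for $c=\bar ce^\theta$, where $J(z,y)=(z,-y)$.

By (4) and the Baillon–Haddad theorem [4],
$$\|\nabla\Phi(u_1)-\nabla\Phi(u_2)\|^2\le\lambda\langle\nabla\Phi(u_1)-\nabla\Phi(u_2),u_1-u_2\rangle. \tag{8}$$

To a point $u$ and a deviation $\theta\in[-\delta,\delta]$ we attach
$$\dot u=\Gamma_c(u),\qquad (q,w)=u+\dot u,\qquad V=-e^{\theta J}\dot u,\qquad G=\nabla\Phi(u).$$
By (5), there is $\eta\in\partial g(q)$ with
$$V-G=(\eta-B^*w,\;Bq). \tag{9}$$
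We set
$$D=\|\dot u\|^2+\langle\eta,q\rangle+\langle G,u\rangle,\qquad \rho=\langle JV,u\rangle .$$
The three terms of $D$ are nonnegative, and $\|V\|^2+\|G\|^2\le CD$ by (8).

For two pairs $(u_1,\theta_1)$ and $(u_2,\theta_2)$, put
$$d=u_1-u_2,\qquad \dot d=\dot u_1-\dot u_2,\qquad \bar V=\tfrac12(V_1+V_2),$$
$$\Sigma=\langle\eta_1-\eta_2,q_1-q_2\rangle+\langle G_1-G_2,d\rangle,$$
$$\kappa=2\tanh\frac{\theta_1-\theta_2}2,\qquad Q=2\big(e^{-\theta_1J}+e^{-\theta_2J}\big)^{-1}.$$
Both terms of $\Sigma$ are nonnegative, and $Q\succcurlyeq e^{-\delta}\mathrm{Id}$.

**Lemma 6.** *The following inequalities hold:*
$$\langle\dot u,u+G\rangle\le-(1-C\delta)D+\rho\sinh\theta, \tag{10}$$
$$|\rho_1-\rho_2|\le2\|\bar V\|\|d\|+\Sigma+C(D_1+D_2), \tag{11}$$
$$\langle Q\dot d,d\rangle+\langle Q\dot d,\dot d\rangle+\Sigma\le|\kappa|\|\bar V\|\big(\|d\|+\|\dot d\|\big)+\sqrt{\lambda\Sigma}\,\|\dot d\|. \tag{12}$$

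*Proof.* Pairing (9) with $u+\dot u$ gives
$$\langle V,u\rangle=D+\langle G,\dot u\rangle+\langle(e^{\theta J}-\mathrm{Id})\dot u,\dot u\rangle .$$
Since $\dot u=-V\cosh\theta+JV\sinh\theta$ and $|\langle G,\dot u\rangle|\le D$, we obtain (10).

For (11) we need convexity, and not only monotonicity. Let $\psi\ge0$ be convex with $\psi(0)=0$, let $\xi_i\in\partial\psi(p_i)$, and put $m=\langle\xi_1,p_1\rangle+\langle\xi_2,p_2\rangle$. The subgradient inequality gives
$$\langle\xi_1,p_2\rangle\le\langle\xi_1,p_1\rangle+\psi(p_2)\le m.$$
Hence $m-\langle\xi_1,p_2\rangle$ and, by symmetry, $m-\langle\xi_2,p_1\rangle$ are nonnegative. Bounding their difference by their sum yields
$$|\langle\xi_1,p_2\rangle-\langle\xi_2,p_1\rangle|\le m+\langle\xi_1-\xi_2,p_1-p_2\rangle. \tag{13}$$
By (9),
$$\begin{aligned}\langle JV_1,u_2\rangle={}&\langle\eta_1,q_2\rangle+\langle\nabla h(z_1),z_2\rangle-\langle\nabla\varphi(y_1),y_2\rangle\\&-\big(\langle w_1,Bq_2\rangle+\langle w_2,Bq_1\rangle\big)-\langle J(V_1-G_1),\dot u_2\rangle .\end{aligned}$$
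The bracket is symmetric in the two indices, and the last term has modulus at most $C(D_1+D_2)$. Applying (13) to $g$, $h$ and $\varphi$ gives
$$|\langle JV_1,u_2\rangle-\langle JV_2,u_1\rangle|\le\Sigma+C(D_1+D_2).$$
Now (11) follows from the identity
$$\rho_1-\rho_2=2\langle J\bar V,d\rangle+\langle JV_1,u_2\rangle-\langle JV_2,u_1\rangle .$$

Finally, $\dot d=-Q^{-1}(V_1-V_2)-(e^{-\theta_1J}-e^{-\theta_2J})\bar V$, so
$$V_1-V_2=-Q\dot d+\kappa J\bar V .$$
Subtracting the two instances of (9) and pairing with $d+\dot d$ gives
$$\Sigma=\langle V_1-V_2,d+\dot d\rangle-\langle G_1-G_2,\dot d\rangle .$$
Since $\|G_1-G_2\|^2\le\lambda\Sigma$ by (8), these two identities prove (12). ∎

Put $\mu=\sqrt\lambda/2<1$ and define $\delta_0>0$ by $e^{-\delta_0}=(1+\mu)/2$. Fix a point $u^0$ and write $v=v_{\bar c}(u^0)$. Let $u_\theta$ be the trajectory from $u^0$ with constant penalty $c=\bar ce^\theta$. Along it, define
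$$F(\theta)=\int_0^P\rho\,dt,\qquad \mathcal D(\theta)=\int_0^PD\,dt .$$
By Lemma 5 and (9), both are continuous in $\theta$.

**Lemma 7.** *Let $\delta\le\delta_0$. For $|\theta|\le\delta$, the speed $v_c(u_\theta(t))$ is nonincreasing in $t$. Moreover, for $|\theta_i|\le\delta$ and $s_i=\sinh\theta_i$,*
$$|F(\theta_1)-F(\theta_2)|\le|s_1-s_2|\,v^2\big((1+C\delta)P^2+CP^{3/2}+CP\big)+C\big(\mathcal D(\theta_1)+\mathcal D(\theta_2)\big). \tag{14}$$

*Proof.* In (12) we use $\sqrt{\lambda\Sigma}\,\|\dot d\|\le\mu(\Sigma+\|\dot d\|^2)$. This leaves at least $\frac{1-\mu}2\|\dot d\|^2$ on the left. By Young's inequality, any two trajectories with constant deviations $\theta_1,\theta_2$ therefore satisfy
$$\frac d{dt}\,\frac12\langle Qd,d\rangle+(1-\mu)\Sigma\le|\kappa|\|\bar V\|\|d\|+C\kappa^2\|\bar V\|^2. \tag{15}$$
Apply this to $u_\theta(\cdot+\varepsilon)$ and $u_\theta$, for which $\kappa=0$ and $Q=e^{\theta J}$. It shows that $\|u_\theta(t+\varepsilon)-u_\theta(t)\|_c$ is nonincreasing. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ proves the first claim.

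Now take $u_{\theta_1}$ and $u_{\theta_2}$. The first claim and Lemma 5 give $\|\bar V\|\le e^\delta v$. Since $d(0)=0$, integrating (15) gives, for $t\le P$,
$$\tfrac12e^{-\delta}\|d(t)\|^2+(1-\mu)\int_0^t\Sigma\le N(t):=C\kappa^2v^2P+|\kappa|e^\delta v\int_0^t\|d\| .$$
Hence $\dot N\le|\kappa|e^{3\delta/2}v\sqrt{2N}$, and so
$$\sqrt{2N(t)}\le|\kappa|v\big(C\sqrt P+e^{3\delta/2}t\big).$$
It follows that
$$\|d(t)\|\le|\kappa|v\big(e^{2\delta}t+C\sqrt P\big),\qquad \int_0^P\Sigma\le C\kappa^2v^2(P^2+P). \tag{16}$$
Integrate (11), insert (16), and use $|\kappa|\le|s_1-s_2|$ and $|\kappa|\le2\delta$. This gives (14). ∎

We can now average over the penalty.

**Lemma 8.** *There is $C_1\ge1/\delta_0$, depending only on $\lambda$, with the following property. Let $\delta\le1/C_1$, and let $\theta$ be a random variable with $|\theta|\le\delta$, $\mathbb E\sinh\theta=0$ and $\Lambda:=P\,\mathbb E\sinh^2\theta\le1$. Then*
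$$\mathbb E\Big[\mathcal E_{\bar c}(u_\theta(P))+(1-C_1\delta)P\,v_{\bar c}(u_\theta(P))^2\Big]\le\mathcal E_{\bar c}(u^0)+(\Lambda+C_1\delta)P\,v_{\bar c}(u^0)^2. \tag{17}$$

*Proof.* The left side of (10) is the derivative of $\mathcal E_{\bar c}$ along $u_\theta$. Thus
$$\mathcal E_{\bar c}(u_\theta(P))+(1-C\delta)\mathcal D(\theta)\le\mathcal E_{\bar c}(u^0)+F(\theta)\sinh\theta. \tag{18}$$
Let $\theta_1,\theta_2$ be independent copies of $\theta$, and put $m=\mathbb E\sinh^2\theta\le C\delta^2$. Since $\sinh\theta$ has mean zero, (14) gives
$$\begin{aligned}
\mathbb E[F(\theta)\sinh\theta]&=\tfrac12\mathbb E\big[(s_1-s_2)(F(\theta_1)-F(\theta_2))\big]\\
&\le Pv^2\big((1+C\delta)\Lambda+C\sqrt{\Lambda m}+Cm\big)+C\delta\,\mathbb E\mathcal D(\theta)\\
&\le(\Lambda+C\delta)Pv^2+C\delta\,\mathbb E\mathcal D(\theta).
\end{aligned}\tag{19}$$
Monotonicity of the speed and Lemma 5 give
$$\mathcal D(\theta)\ge\int_0^P\|\dot u_\theta\|^2\ge e^{-2\delta}P\,v_{\bar c}(u_\theta(P))^2. \tag{20}$$
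Take expectations in (18) and insert (19). For $C_1$ large, the resulting coefficient of $\mathbb E\mathcal D(\theta)$ is nonnegative, and (20) yields (17). ∎

Inequality (17) says that the energy which the fluctuations inject during one holding interval can be charged to the dissipation of the preceding interval.

## 4 Convergence of the trajectories

We return to the original coordinates.

**Theorem 9.** *For each $\lambda\in[1,4)$ there is $C_0>0$, depending only on $\lambda$, such that the following holds. Let $c$ be a random penalty and $\delta>0$. Assume that, almost surely,*

1. *every $\bar c_n$ is $\lambda$-admissible and $\sum_n|\log(\bar c_{n+1}/\bar c_n)|<+\infty$;*
2. *$|\theta_n|\le\delta$ and $\Lambda_n\le1-C_0\delta$ for every $n$.*

*Then, for every starting point, the trajectory of (3) almost surely converges weakly to a saddle point. Moreover, almost surely $x(t)$ converges strongly and $(\dot z,\dot y)$ is square integrable.*

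*Proof.* Take $C_0=3C_1$. Assumption 2 then forces $C_1\delta\le1/3$. Fix a zero $u^*$ of $T+\nabla\Phi$ and put
$$X_c(u)=\mathcal E_c(u)+(1-C_1\delta)P\,v_c(u)^2 .$$
By Lemma 5, $X_{c'}\le e^{|\log(c'/c)|}X_c$. Write
$$u_n=u(nP),\qquad v_n=v_{\bar c_n}(u_n),\qquad \Pi_n=\exp\Big(-\sum_{j<n}|\log(\bar c_{j+1}/\bar c_j)|\Big).$$
These are measurable functions of $c_0,\dots,c_{n-1}$. Applying Lemma 8 to the conditional law of $\theta_n$ gives
$$\begin{aligned}\mathbb E_n\big[\Pi_{n+1}X_{\bar c_{n+1}}(u_{n+1})\big]&\le\Pi_n\,\mathbb E_nX_{\bar c_n}(u_{n+1})\\&\le\Pi_nX_{\bar c_n}(u_n)-C_1\delta P\,\Pi_nv_n^2.\end{aligned} \tag{21}$$
Thus $\Pi_nX_{\bar c_n}(u_n)$ is a nonnegative supermartingale, and $\mathbb E\sum_n\Pi_nv_n^2<+\infty$.

Almost surely $\Pi_n$ and $\bar c_n$ have positive limits; call the second one $\bar c_\infty$. Consequently, almost surely $X_{\bar c_n}(u_n)$ converges and $\sum_nv_n^2<+\infty$. On the $n$-th holding interval, Lemmas 5 and 7 give $\|\dot u(t)\|_{c_n}\le e^{\delta/2}v_n$. Hence $u$ is bounded, $\dot u$ is square integrable, and $\dot u(t)\to0$.

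Put $U=u+\dot u$. By (5),
$$r:=-R_c\dot u+\nabla\Phi(U)-\nabla\Phi(u)\in(T+\nabla\Phi)(U),\qquad r(t)\to0 .$$
The graph of a maximally monotone operator is sequentially closed in the weak-strong topology. So every weak sequential cluster point of $u(t)$ is a zero of $T+\nabla\Phi$.

Monotonicity of $T$ also gives $\langle\nabla\Phi(U)-\nabla\Phi(u^*),U-u^*\rangle\le\langle r,U-u^*\rangle$. Therefore
$$\langle\nabla\Phi(u(t))-\nabla\Phi(u^*),u(t)-u^*\rangle\to0. \tag{22}$$
This expression dominates the Bregman term in $\mathcal E_c$. It follows that $\|u(t)-u^*\|_{\bar c_\infty}$ converges almost surely.

Outside a single null set, the last statement holds for a countable dense set of zeros $u^*$, and hence for all zeros. Opial's lemma now shows that $u(t)$ converges weakly to a zero $(z^*,y^*)$.

Put $x^*=\nabla f^*(A^*y^*)$. The expression in (22) is at least $\sigma\|\nabla f^*(A^*y(t))-x^*\|^2$. Thus $\dot x+x\to x^*$ strongly, which implies $x(t)\to x^*$. ∎

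Half of the dissipation is lost in the discretization, and the threshold is halved accordingly.

**Theorem 10.** *For each $\lambda\in[1,2)$ there is $C_0>0$, depending only on $\lambda$, such that the following holds. Assume conditions 1 and 2 of Theorem 9, with the bound on the intensity replaced by $\Lambda_n\le\frac12-C_0\delta$. Then, for every starting point, the iterates of (6) almost surely converge weakly to a saddle point, and $x^k$ converges strongly.*

*Proof.* Lemmas 5 and 6 are pointwise statements, so they apply with $\dot u=u^{k+1}-u^k$. Use the normalization of Section 3, and replace integrals over $[0,P]$ by sums over $0\le k<P$. Put $\mu=\sqrt{\lambda/2}$ and define $\delta_0$ from $\mu$ as before. Let $\Delta$ denote the forward difference.

We have
$$\langle Q\dot d,d\rangle=\Delta\tfrac12\langle Qd,d\rangle-\tfrac12\langle Q\dot d,\dot d\rangle,\qquad \sqrt{\lambda\Sigma}\,\|\dot d\|\le\mu\big(\Sigma+\tfrac12\|\dot d\|^2\big).$$
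Hence (12) gives (15) with $\Delta$ in place of $d/dt$. For a constant penalty, applying this to the sequences $(u^{k+1})$ and $(u^k)$ yields
$$0\le\langle G^{k+1}-G^k,u^{k+1}-u^k\rangle\le K\big(v_c(u^k)^2-v_c(u^{k+1})^2\big),\qquad K=\frac1{2(1-\mu)}. \tag{23}$$
In particular, the speed is nonincreasing.

The differential inequality for $N$ becomes $N_{k+1}\le N_k+\ell\sqrt{2N_k}$ with $\ell=|\kappa|e^{3\delta/2}v$. It implies $\sqrt{2N_{k+1}}\le\sqrt{2N_k}+\ell$. Since $\sum_{k<P}k\le P^2/2$, the estimates (16), (14), (19) and (20) remain valid.

By convexity of $\Phi$,
$$\Delta\mathcal E_{\bar c}\le\langle\dot u,u+G\rangle+\tfrac12\|\dot u\|^2+\langle G^{k+1}-G^k,\dot u\rangle .$$
Using (10), (23) and $\|\dot u\|^2\le D$, we obtain in place of (18)
$$\mathcal E_{\bar c}(u^P)+Kv_c(u^P)^2+(\tfrac12-C\delta)\mathcal D(\theta)\le\mathcal E_{\bar c}(u^0)+Kv_c(u^0)^2+F(\theta)\sinh\theta .$$
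By Lemma 5 and $P\ge1$, replacing $Kv_c^2$ by $Kv_{\bar c}^2$ at either endpoint costs at most $C\delta Pv_{\bar c}^2$ there.

Now use (19) and (20). For a suitable $C_1$ and $C_0=3C_1$, inequality (21) holds with $u_n=u^{nP}$ and
$$X_c=\mathcal E_c+\big(K+(\tfrac12-C_1\delta)P\big)v_c^2 .$$
The rest of the proof of Theorem 9 applies, with $x^{k+1}$ in place of $\dot x+x$. ∎

A deterministic sequence $(c_n)$ has $\bar c_n=c_n$ and $\Lambda_n=0$. Thus both theorems include admissible sequences of bounded variation. They also allow the law of $c_n$ to depend on the past of the trajectory. The simplest case in which the penalty does not converge is the following.

**Corollary 11.** *Let $\bar c$ be $\lambda$-admissible and $0<\gamma<1$. Let $c_n=\bar c\exp(\pm\gamma/\sqrt P)$ with independent fair signs. If $P$ exceeds a bound depending only on $\lambda$ and $\gamma$, the conclusions of Theorem 9 hold.*

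*Proof.* The centre is $\bar c$. As $P\to+\infty$, we have $\delta=\gamma/\sqrt P\to0$ and $\Lambda=P\sinh^2\delta\to\gamma^2<1$. ∎

## 5 Sharpness of the thresholds

In this section the $c_n$ are i.i.d., with any compactly supported law on $(0,+\infty)$. We use Example 4 with $\bar c$ equal to their centre. Put $\vartheta=1$ for the system (3) and $\vartheta=\frac12$ for the algorithm (6).

Let $\zeta_n(\omega)$ be the state of the scalar problem at time $nP$, started with $|\zeta_0|=1$. For $p\in\mathbb R$ define
$$\beta_p=pP\big((p+1)\Lambda-2\vartheta\big).$$
Implied constants may now depend on $p$, $P$ and the law.

**Lemma 12.** *(i) As $\omega\to0$, uniformly in $n$ and $\zeta_0$,*
$$\mathbb E|\zeta_n(\omega)|^{2p}=(1+O(\omega))\exp\big(n(\beta_p\omega^2+O(\omega^3))\big).$$
*(ii) Let $\zeta_0=1$ and $t>0$. As $\varepsilon\to0$,*
$$I_{\varepsilon,t}:=\int_1^2\big|\zeta_{\lfloor t/\varepsilon^2\rfloor}(\varepsilon a)\big|^{2p}\,da\longrightarrow\int_1^2e^{\beta_pa^2t}\,da\quad\text{in mean square.}$$

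*Proof.* The transition over one holding interval is the exponential of $P$ times the matrix in (7) for (3). For (6), it is the $P$-th power of the identity plus that matrix. In both cases it equals
$$\mathrm{Id}+P\omega S_\theta-\big(\vartheta P+\tfrac12P^2\big)\omega^2\,\mathrm{Id}+O(\omega^3).$$
Write $s=\sinh\theta$ and $\alpha=\arg\zeta$, and let a superscript $+$ denote the value one holding interval later. Then
$$\begin{aligned}
|\zeta^+|^2/|\zeta|^2&=1-2P\omega s\sin2\alpha+2P\omega^2\big(Ps^2+Ps\cosh\theta\cos2\alpha-\vartheta\big)+O(\omega^3),\\
\alpha^+&=\alpha-P\omega(\cosh\theta+s\cos2\alpha)+O(\omega^2).
\end{aligned}\tag{24}$$

Consider either one frequency $\varepsilon a_1$ or two frequencies $\varepsilon a_1,\varepsilon a_2$, driven by the same penalty. Here the $a_j>0$ are fixed and distinct, and the constants below may depend on them. Put $W=\prod_j|\zeta(\varepsilon a_j)|^{2p}$. Since $\mathbb Es=0$ and $P\,\mathbb Es^2=\Lambda$, (24) gives
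$$\mathbb E_n[W^+/W]=1+\varepsilon^2\Big(\beta_p\sum_ja_j^2+\Psi(\alpha)\Big)+O(\varepsilon^3).$$
The function $\Psi$ is a linear combination of $\cos2\alpha_j$, $\cos4\alpha_j$ and, for two frequencies, $\cos2(\alpha_1\pm\alpha_2)$.

Because the $a_j$ are positive and distinct, there is a trigonometric polynomial $\chi$ with
$$P\,(\mathbb E\cosh\theta)\sum_ja_j\,\partial_j\chi=\Psi .$$
Using (24) and $\mathbb Es=0$ again, we get
$$\mathbb E_n\big[(W^+/W)\chi(\alpha^+)\big]=\chi(\alpha)-\varepsilon\Psi(\alpha)+O(\varepsilon^2).$$
Therefore $\widetilde W=W(1+\varepsilon\chi(\alpha))$ satisfies
$$\mathbb E_n\widetilde W^+=\Big(1+\varepsilon^2\beta_p\sum_ja_j^2+O(\varepsilon^3)\Big)\widetilde W,$$
with a deterministic bound on the error term. Iterating gives
$$\mathbb EW_n=(1+O(\varepsilon))\exp\Big(n\Big(\varepsilon^2\beta_p\sum_ja_j^2+O(\varepsilon^3)\Big)\Big). \tag{25}$$
With one frequency and $a_1=1$, this is (i).

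By (i), $\mathbb EI_{\varepsilon,t}$ tends to the limit stated in (ii). The second moment $\mathbb EI_{\varepsilon,t}^2$ is an integral over $(a_1,a_2)\in[1,2]^2$. By (25), its integrand tends to $e^{\beta_p(a_1^2+a_2^2)t}$ off the diagonal. The integrand is uniformly bounded, by the Cauchy–Schwarz inequality and (i) with $2p$ in place of $p$. Dominated convergence shows that the variance of $I_{\varepsilon,t}$ tends to zero. ∎

**Theorem 13.** *The following statements hold for the system (3) with $\vartheta=1$ and for the algorithm (6) with $\vartheta=\frac12$.*

1. *If $\Lambda>\vartheta$, the $L^2$ problem has a deterministic starting point from which the trajectory is almost surely unbounded.*
2. *If $\Lambda>0$, then for almost every realization of the penalty, the points $(z^0,y^0)$ giving unbounded trajectories of the $L^2$ problem form a dense $G_\delta$ set.*
3. *For the scalar problem with sufficiently small $\omega$ and $(z^0,y^0)\ne0$, the norm of $(z,y)$ almost surely tends to $0$ if $\Lambda<2\vartheta$, and to $+\infty$ if $\Lambda>2\vartheta$.*

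*Proof.* Suppose $p>0$ and $\beta_p>0$. By Lemma 12(ii), we can choose $\varepsilon_j\downarrow0$ such that the intervals $[\varepsilon_j,2\varepsilon_j]\subset(0,\omega_0)$ are disjoint and
$$\mathbb P\big(I_{\varepsilon_j,j}<\tfrac12e^{\beta_pj}\big)\le2^{-j}.$$
By the Borel–Cantelli lemma, almost surely
$$I_{\varepsilon_j,j}\ge\tfrac12e^{\beta_pj}\quad\text{for all large }j. \tag{26}$$
Put $n_j=\lfloor j/\varepsilon_j^2\rfloor$.

For statement 1, take $p=1$, so that $\beta_1=2P(\Lambda-\vartheta)>0$. Start from
$$\zeta_0=\sum_{j\ge1}j^{-1}\varepsilon_j^{-1/2}\,\mathbf 1_{[\varepsilon_j,2\varepsilon_j]},$$
whose squared norm is $\sum_jj^{-2}<+\infty$. By (26), almost surely
$$\|u(n_jP)\|_{\bar c}^2\ge j^{-2}I_{\varepsilon_j,j}\to+\infty .$$

For statement 2, choose $p>0$ with $(p+1)\Lambda>2\vartheta$. The continuous linear map $u(0)\mapsto u(n_jP)$ acts frequency by frequency. Its norm with respect to $\|\cdot\|_{\bar c}$ is therefore at least $I_{\varepsilon_j,j}^{1/(2p)}$. By (26) these norms are almost surely unbounded, and the Banach–Steinhaus theorem gives the claim.

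For statement 3, choose $p$ close to $0$, positive if $\Lambda<2\vartheta$ and negative if $\Lambda>2\vartheta$. In both cases $\beta_p<0$. For small $\omega$, Lemma 12(i) gives $\sum_n\mathbb E|\zeta_n|^{2p}<+\infty$, so $|\zeta_n|^{2p}\to0$ almost surely. Within a holding interval, $|\zeta|$ changes by at most a fixed factor. ∎

**Remark 14.** Statement 1 shows that the constants $1$ and $\frac12$ in Theorems 9 and 10 cannot be increased, and that Corollary 11 fails for every $\gamma>1$. Almost sure stability of single frequencies does not detect this threshold. For $\vartheta<\Lambda<2\vartheta$ and small $\omega_0$, each frequency of the $L^2$ problem decays almost surely, while the full trajectory is almost surely unbounded.

Statement 2 shows that the order of the quantifiers in Theorems 9 and 10 is essential. For the $L^2$ problem with $0<\Lambda\le\vartheta-C_0\delta$, each starting point gives convergence almost surely. Yet almost every realization of the penalty gives divergence from a generic starting point. Hence any condition on $c(\cdot)$ that guarantees convergence from all starting points is violated by almost every realization.

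## 6 Conclusions and perspective

The penalty in the Proximal AMA dynamics need not be monotone, and it need not converge. For small random fluctuations, the deciding quantity is the holding time multiplied by the variance of $\log c$. Its critical value is $1$ for the dynamical system and $\frac12$ for the algorithm, over the whole class of problems considered here.

The following questions remain open.

(i) Our results do not decide the window $\vartheta-C_0\delta<\Lambda\le\vartheta$, and they give no convergence for large fluctuations. Is $\Lambda<\vartheta$ sufficient for every compactly supported law whose values are admissible?

(ii) In a fixed finite dimension, the small-fluctuation threshold for almost sure convergence lies between $\vartheta$ and $2\vartheta$. Can a nonsmooth finite-dimensional problem diverge below $2\vartheta$?

(iii) We used the coupling $M_2(t)=c(t)M$ and took $M_1=0$. What is the threshold when the penalty and the two metrics of [6] fluctuate separately?

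## References

[1] B. Abbas, H. Attouch, Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator, *Optimization* 64 (2015), 2223–2252.

[2] L. Arnold, A formula connecting sample and moment stability of linear stochastic systems, *SIAM J. Appl. Math.* 44 (1984), 793–802.

[3] M. Baelde, Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs, arXiv:2610.23788.

[4] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] S. Bitterlich, R. I. Boţ, E. R. Csetnek, G. Wanka, The proximal alternating minimization algorithm for two-block separable convex optimization problems with linear constraints, *J. Optim. Theory Appl.* 182 (2019), 110–132.

[6] S. Bitterlich, E. R. Csetnek, G. Wanka, A dynamical approach to two-block separable convex optimization problems with linear constraints, arXiv:2005.09953.

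[7] A. Chambolle, C. Delplancke, M. J. Ehrhardt, C.-B. Schönlieb, J. Tang, Stochastic primal dual hybrid gradient algorithm with adaptive step-sizes, arXiv:2301.02511.

[8] P. L. Combettes, J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.* 25 (2015), 1221–1248.

[9] P. L. Combettes, B. C. Vũ, Variable metric quasi-Fejér monotonicity, *Nonlinear Anal.* 78 (2013), 17–31.

[10] B. S. He, H. Yang, S. L. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, *J. Optim. Theory Appl.* 106 (2000), 337–356.

[11] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

[12] D. A. Lorenz, Q. Tran-Dinh, Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence, arXiv:1801.03765.

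[13] L. Pastur, A. Figotin, *Spectra of Random and Almost-Periodic Operators*, Springer, 1992.

[14] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, *SIAM J. Control Optim.* 29 (1991), 119–138.
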